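# A Short Proof of the Analogue of Gabriel's Theorem for Real ∗-Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutin has shown that every finite-dimensional real algebra with involution is an algebra of block matrices with signs over a quotient of the path ∗-algebra of a doubly-signed quiver. Once the signs are normalised, the quiver, the sizes and the signatures are invariants, and the quotient is determined up to a sign twist. We give a shorter proof of all these statements. It rests on two lemmas, each a trace computation. The first joins minimal self-adjoint idempotents by partial isometries, up to sign. The second shows that a bimodule with involution over a semisimple algebra is determined by its numbers of arrows of each sign. We need no normal form for the arrows, no lifting of unitaries and no cancellation theorem for Hermitian forms. We also include the resulting description of the classical matrix decompositions.

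## 1 Introduction

Gabriel's theorem presents a basic finite-dimensional algebra over an algebraically closed field by a quiver with relations [1, Theorem II.3.7]. In his thesis [6], Gutin proves a version for real algebras with an involution, or *∗-algebras*. The quiver acquires two involutions and two families of signs, and the algebra becomes an algebra of matrices over a quotient of its path ∗-algebra $\mathbb RQ$. This paper gives a shorter proof of his result [6, Theorem A]. The terms in it are defined in Section 2.

**Theorem A** (Gutin).

1. *Every finite-dimensional real ∗-algebra has the form $M_\eta(\mathbb RQ/I)$, with $Q$ a doubly-signed quiver, $I$ an admissible ideal and $\eta$ a normalised family of signs. The algebra determines $Q$, the sizes of the blocks and the signatures of $\eta$ (Theorem 5.1).*
2. *Let $I$ be a homogeneous ∗-stable ideal in degrees at least $2$. Then unitary similarity of Hermitian matrices of degree $1$ over $\mathbb RQ/I$ is the action of a product of classical groups, indexed by the orbits of vertices, on a sum of classical matrix spaces, indexed by the orbits of arrows (Theorem 6.1).*
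3. *For the quivers of Table 2, with positive signs $\eta$, these actions are the ones classified by the spectral theorems, the singular value decompositions, the normal forms of Takagi and Youla, the law of inertia and the real Jordan form (Section 6.2).*

The difficulty lies in part (1), which we prove in the precise form of [6, Theorem 5.16]. Parts (2) and (3) are short computations, essentially those of [6].

### 1.1 Two Trace Arguments

The longest step in [6] is the classification of the algebras whose radical squares to zero. It puts coordinates on the complexified algebra and transfers the involution and the conjugation to multiplicity spaces. It then constructs adapted bases in five cases, and shows that neither the coordinates nor the auxiliary signs affect the result.

We choose no basis of arrows. A bimodule with involution over a semisimple algebra is a module over a second semisimple algebra, so it is determined by its character. That character is determined by the numbers of arrows and by the signed numbers of arrows fixed by the transpose (Lemma 4.1). The bimodule of a given algebra is therefore isomorphic to the bimodule of its quiver, because the two have the same numbers.

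The remaining steps in [6] diagonalise Hermitian forms, compare signatures by the Skolem–Noether theorem, apply Witt cancellation and lift unitaries through the radical. We use instead one statement about minimal self-adjoint idempotents, proved in the algebra itself (Lemma 3.2). It gives both the matrix units and the uniqueness of the decomposition.

### 1.2 Related Work

**Quivers with involution.** Doubly-signed quivers and their path ∗-algebras are due to Gutin [6], who builds on the symmetric quivers of Derksen and Weyman [4] and the signed quivers of Shmelkin [15]. Over $\mathbb C$, Bocklandt [2, Section 3] describes bimodules with involution by supermixed quivers, by diagonalising the involution on the arrows. Januszewski [8] relates quivers with a Galois action to étale species. For real ∗-algebras we know of no proof of Theorem A other than that of [6].

**Self-adjoint idempotents.** Lemma 3.2 adapts the usual construction of matrix units in a finite-dimensional $C^*$-algebra [3, Section III.1]. Normalising by a square root that is a polynomial in a self-adjoint element is an old device; see [9, 14] and, for local ∗-algebras, [5]. The general theory of orthogonal decompositions is that of Quebbemann, Scharlau and Schulte [13].

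**Traces.** The trace form of an involution was introduced by Weil [17], and Lewis and Tignol [11] use it to define signatures. The number $\nu$ of Section 4 is a version of the Frobenius–Schur indicator, which Linchenko and Montgomery [12] treat for semisimple algebras with involution.

**Position of this paper.** The statements and definitions are those of [6]. So are the formula for the matrix isomorphism and the passage to a tensor algebra in Section 5, both of which are standard. Our contribution is to replace the classification and uniqueness arguments by Lemmas 3.2 and 4.1. No result of [6] is assumed.

### 1.3 Outline

Section 2 contains the definitions. Sections 3 and 4 prove the two lemmas, and Section 5 deduces the structure theorem. Section 6 proves parts (2) and (3) of Theorem A.

## 2 Doubly-Signed Quivers and Path ∗-Algebras

This section recalls the objects of [6, Chapter 5] and checks that they are well defined.

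### 2.1 Notation and Conventions

Algebras are real and unital, and they are finite-dimensional except for path algebras and their graded quotients. Involutions are linear. On a complexification $X_{\mathbb C}$ we write $*$ for the $\mathbb C$-linear extension of the involution, and $\iota$ for complex conjugation. A *projection* is a self-adjoint idempotent. A ∗-algebra is *basic* if all projections of its semisimple quotient are central.

Besides the theorems of Wedderburn and Frobenius, we use two published results, both of which are also used in [6].

- **(T)** Every finite-dimensional real ∗-algebra has a ∗-stable subalgebra complementary to its radical (Taft [16]).
- **(F)** Let $D\in\{\mathbb R,\mathbb C,\mathbb H\}$. Every involution of $M_m(D)$ is the adjoint involution of a non-degenerate Hermitian or skew-Hermitian form on $D^m$, relative to the identity of $\mathbb R$ or $\mathbb C$ or to the conjugation of $\mathbb C$ or $\mathbb H$ [10, Section 4.A].

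### 2.2 Doubly-Signed Quivers

**Definition 2.1.** A *doubly-signed quiver* is a finite quiver with two commuting involutions: a *transpose* $x\mapsto x^\top$, which reverses arrows, and a *conjugation* $x\mapsto\bar x$, which preserves them. Their composite is written $x\mapsto x^H$. Each vertex or arrow fixed by the transpose has a sign $\epsilon_{\rm form}$, and each vertex fixed by the conjugation has a sign $\epsilon_{\rm div}$. Both functions are $0$ elsewhere. We require:

- (a) $\epsilon_{\rm form}(\bar x)=\epsilon_{\rm form}(x)$ and $\epsilon_{\rm div}(i^\top)=\epsilon_{\rm div}(i)$;
- (b) arrows $i\to i^\top$ are fixed by $\top$, and arrows $i\to i^H$ are fixed by $H$;
- (c) if $\bar i=i$ and $\bar j=j$, then an arrow $i\to j$ is fixed by the conjugation exactly when $\epsilon_{\rm div}(i)=\epsilon_{\rm div}(j)$.

The two involutions give an action of the Klein four-group $\Gamma$, and *orbit* means orbit of $\Gamma$. The group acts on pairs of vertices by $(i,j)^\top=(j^\top,i^\top)$ and $\overline{(i,j)}=(\bar i,\bar j)$. Call a pair *mixed* if $\epsilon_{\rm div}(i)\epsilon_{\rm div}(j)=-1$. Let $m(i,j)$ be the number of arrows $i\to j$, and let $m^\pm(i)$ be the number of arrows $i\to i^\top$ of sign $\pm1$.

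**Lemma 2.2.** *Fix the vertices, with their involutions and signs. Non-negative integers $m(i,j)$ and $m^\pm(i)$ come from a doubly-signed quiver if and only if $m$ is $\Gamma$-invariant and even on mixed pairs, $m^\pm(\bar i)=m^\pm(i)$, and $m^+(i)+m^-(i)=m(i,i^\top)$. The quiver is then unique up to an isomorphism that fixes the vertices.*

*Proof.* By (a), a mixed pair is fixed by the conjugation but not by $\top$ or $H$. So (b) and (c) say that an arrow has the same stabiliser as its pair of end points, except over a mixed pair, where its stabiliser is trivial. The arrows over a non-mixed orbit of pairs therefore form $m$ copies of that orbit; if $\top$ fixes the pairs, $m^\pm$ of the copies have sign $\pm1$. The arrows over a mixed orbit form $m/2$ free orbits. This description determines the quiver, and constructs it from the numbers. ∎

### 2.3 Path ∗-Algebras

Put $g_i=-1$ if $\epsilon_{\rm form}(i)=-1$, and $h_i=-1$ if $\epsilon_{\rm div}(i)=-1$; otherwise these signs are $+1$. Let $d_i=1$ if $g_i=h_i=1$, and $d_i=2$ otherwise. With $J=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$, put $G_i=J$ if $g_i=-1$ and $C_i=J$ if $h_i=-1$; otherwise these are identity matrices of size $d_i$. The matrices $G_i$ and $C_i$ are real and orthogonal, commute, are constant on orbits, and satisfy $G_i^T=g_iG_i$ and $C_i^2=h_iI$.

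Let $\Pi$ be the complex algebra spanned by the symbols $Xw$, where $w:i\to j$ is a path and $X\in M_{d_j\times d_i}(\mathbb C)$. The product is $(Xw)(X'w')=XX'\,ww'$, with paths composed from right to left. Given signs $\kappa,\mu$ on the arrows, extended multiplicatively to paths, put

$$(Xw)^*=\kappa(w)\,G_iX^TG_j^{-1}\,w^\top,\qquad \iota(Xw)=\mu(w)\,C_j\overline XC_i^{-1}\,\bar w. \tag{2.1}$$

The first map reverses products and the second preserves them. By the properties of $G_i$ and $C_i$, they are commuting maps of order two provided that, for every arrow $\alpha:i\to j$,

$$\kappa_\alpha\kappa_{\alpha^\top}=g_ig_j,\qquad \mu_\alpha\mu_{\bar\alpha}=h_ih_j,\qquad \kappa_\alpha\mu_{\alpha^\top}=\mu_\alpha\kappa_{\bar\alpha}. \tag{2.2}$$

The signs are *admissible* if, in addition, $\kappa_\alpha=\epsilon_{\rm form}(\alpha)$ when $\alpha^\top=\alpha$, and $\mu_\alpha=1$ when $\bar\alpha=\alpha$.

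Admissible signs exist. Take $\kappa$ constant on each set $\{\alpha,\bar\alpha\}$ and $\mu$ constant on each set $\{\alpha,\alpha^\top\}$, which gives the third equation. On two sets exchanged by the transpose, give $\kappa$ the values $1$ and $g_ig_j$. On a set that it preserves, $i$ and $j$ lie in one orbit, so $g_ig_j=1$; take $\kappa_\alpha=\epsilon_{\rm form}(\alpha)$ if $\alpha^\top=\alpha$, and $1$ otherwise. Likewise, give $\mu$ the values $1$ and $h_ih_j$ on two sets exchanged by the conjugation. On a set that it preserves take $\mu=1$; there $h_ih_j=1$, by (c) or because $i$ and $j$ lie in one orbit.

**Definition 2.3.** For admissible signs, the *path ∗-algebra* $\mathbb RQ$ is the algebra of fixed points of $\iota$ in $\Pi$, graded by the length of paths. Its parts of degree $0$ and $1$ are $S_Q$ and $M_Q$. A ∗-stable ideal $I$ is *admissible* if $\mathbb RQ_{\ge r}\subseteq I\subseteq\mathbb RQ_{\ge2}$ for some $r\ge2$.

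The algebra $\mathbb RQ$ is the tensor algebra of $M_Q$ over $S_Q$, since this holds after complexification. Also $S_Q=\prod_cK_c$, with one factor for each orbit $c$ of vertices; we write $1_c$ for its unit.

Table 1 lists the factors. It is read off from (2.1): the fixed points of $X\mapsto J\overline XJ^{-1}$ are the quaternions, and $X\mapsto JX^TJ^{-1}$ is the adjugate, which is conjugation on them. A type is written $(D,\epsilon_{\rm form})$, where $D=\mathbb R,\mathbb C,\mathbb H$ for $\epsilon_{\rm div}=1,0,-1$. The case $i^\top=\bar i\ne i$ is listed separately as $(\mathbb C,\mathrm u)$. The first three types are the *signature types*.

**Table 1.** The ten vertex types.

| Type | Algebra $K$ and its involution | Unitary group of $M_n(K)$ |
|---|---|---|
| $(\mathbb R,+)$ | $\mathbb R$, identity | $\mathrm O(n)$ |
| $(\mathbb C,\mathrm u)$ | $\mathbb C$, conjugation | $\mathrm U(n)$ |
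| $(\mathbb H,-)$ | $\mathbb H$, conjugation | $\mathrm{Sp}(n)$ |
| $(\mathbb C,+)$ | $\mathbb C$, identity | $\mathrm O(n,\mathbb C)$ |
| $(\mathbb H,+)$ | $\mathbb H$, $x\mapsto\mathbf j^{-1}\bar x\,\mathbf j$ | $\mathrm O^*(2n)$ |
| $(D,-)$, $D=\mathbb R,\mathbb C$ | $M_2(D)$, adjugate | $\mathrm{Sp}(2n,D)$ |
| $(D,0)$, $D=\mathbb R,\mathbb C,\mathbb H$ | $D\times D^{\rm op}$, exchange | $\mathrm{GL}_n(D)$ |

### 2.4 Matrices with Signs

Let $B$ be a ∗-algebra with orthogonal projections $1_c$ whose sum is $1$. For each $c$ take $n_c$ *positions* $k$, write $c(k)=c$, and give each position a sign $\eta_k$. Then $M_\eta(B)$ is the algebra of matrices $(x_{kl})$ with $x_{kl}\in1_{c(k)}B1_{c(l)}$, with the involution

$$(x_{kl})\longmapsto(\eta_k\eta_l\,x_{lk}^*).$$

This is the algebra $\operatorname{End}(V,\eta)\otimes_{\mathbb R^{\mathcal O}}B$ of [6], written in orthogonal bases. The *signature* $(p_c,q_c)$ counts the positive and the negative signs at $c$. For $B=\mathbb RQ/I$, we call $\eta$ *normalised* if, for every $c$, we have $n_c\ge1$ and $p_c\ge q_c$, with $q_c=0$ unless $c$ is of signature type.

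For $t=\sum_c\tau_c1_c$ with $\tau_c=\pm1$, the *twist* $B^t$ is $B$ with the involution $x\mapsto tx^*t$.

## 3 Minimal Projections

This section supplies the scalars and the matrix units. A non-zero projection $f$ of $A$ is *minimal* if $fAf$ contains no projections other than $0$ and $f$. By induction on the dimension, $1$ is a sum of orthogonal minimal projections. The first lemma is classical [10, 17].

**Lemma 3.1.** *The semisimple ∗-algebras $K$ in which $1$ is a minimal projection are the ten algebras of Table 1. Those not of signature type contain an element $z$ with $z^*z=zz^*=-1$.*

*Proof.* Each orbit of $*$ on the simple factors of $K$ gives a projection. So either $K$ is simple, or $K=F\times F^{\rm op}$ with the exchange involution. In the second case every idempotent $e\in F$ gives a projection $(e,e)$, so $F$ is a division algebra.

In the first case $K=M_m(D)$, and we apply (F). A non-degenerate subspace gives a projection. Hence either $m=1$, or the form is alternating and $m=2$, which gives the adjugate. For $m=1$ the only involutions that need comment are $x\mapsto\lambda^{-1}\bar x\lambda$ on $\mathbb H$ with $\lambda$ pure, and $\lambda$ is conjugate to a real multiple of $\mathbf j$.

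Conversely, the self-adjoint elements of each of the ten algebras lie in a division subalgebra, so $0$ and $1$ are the only projections. For $z$ take $\mathbf i$ in the types $(\mathbb C,+)$ and $(\mathbb H,+)$, $\operatorname{diag}(1,-1)$ in $M_2(D)$, and $(1,-1)$ in $D\times D^{\rm op}$. ∎

Let $A$ be a ∗-algebra with radical $N$, and let $\operatorname{tr}(x)$ be the trace of left multiplication by $x$ on $A/N$. The left and right regular representations of a semisimple algebra have the same trace, so $\operatorname{tr}(x^*)=\operatorname{tr}(x)$. Thus

$$\langle x,y\rangle=\operatorname{tr}(x^*y)$$

is a symmetric form, and it is non-degenerate on the semisimple algebra $A/N$. A *link* of sign $\tau=\pm1$ from a projection $f'$ to a projection $f$ is an element $v\in fAf'$ with

$$v^*v=\tau f',\qquad vv^*=\tau f.$$

Adjoints and composites of links are links, so being linked is an equivalence relation.

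**Lemma 3.2.** *Let $f$ and $f'$ be minimal projections with $fAf'\not\subseteq N$. Then they are linked.*

*Proof.* For $x\in fAf'$ and $y\in A$ we have $\langle x,y\rangle=\langle x,fyf'\rangle$. So the form does not vanish on $fAf'$, and some $v\in fAf'$ has $\operatorname{tr}(v^*v)\ne0$. In particular $a=v^*v$ is not nilpotent.

The commutative algebra $\mathbb R[a]\subseteq f'Af'$, with unit $f'$, consists of self-adjoint elements. By minimality its only idempotents are $0$ and $f'$. So it is local, with residue field $\mathbb R$ or $\mathbb C$, and $a$ is a unit of it. For a suitable sign $\tau$, the residue of $\tau a$ is a square. The binomial series, which terminates on nilpotent elements, then gives $\tau a=b^2$ for a unit $b\in\mathbb R[a]$.

Replacing $v$ by $vb^{-1}$, we have $v^*v=\tau f'$. Now $\tau vv^*$ is a non-zero projection in $fAf$, so it equals $f$. ∎

## 4 Bimodules with Involution

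This section defines the quiver of a ∗-algebra by dimensions and traces, and shows that these numbers determine the underlying bimodule. Throughout, $S$ is a semisimple ∗-algebra.

### 4.1 Characters

A *∗-bimodule* over $S$ is a finite-dimensional $S$-bimodule $X$ with a linear involution such that $(axb)^*=b^*x^*a^*$. Choose a primitive idempotent $e_i$ in each simple factor $i$ of $S_{\mathbb C}$, and put

$$m_X(i,j)=\dim_{\mathbb C}e_jX_{\mathbb C}e_i,\qquad \nu_X(i)=\text{the trace of }*\text{ on }e_i^*X_{\mathbb C}e_i .$$

These numbers do not depend on the $e_i$. Indeed, any other choice is $ue_iu^{-1}$ for a unit $u$, and $x\mapsto(u^*)^{-1}xu^{-1}$ commutes with $*$.

**Lemma 4.1.** *Every ∗-sub-bimodule of a ∗-bimodule has a complement. Two ∗-bimodules with the same numbers $m$ and $\nu$ are isomorphic.*

*Proof.* The ∗-bimodules are the modules over the algebra $\Omega$ obtained from $S\otimes S^{\rm op}$ by adjoining $\sigma$, with $\sigma^2=1$ and $\sigma(a\otimes b)=(b^*\otimes a^*)\sigma$. Since $S\otimes S^{\rm op}$ is semisimple, there is a bimodule retraction $\pi$ onto any ∗-sub-bimodule. The retraction $\frac12(\pi+\sigma\pi\sigma)$ also commutes with $\sigma$. This gives the complement, and shows that $\Omega$ is semisimple.

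An $\Omega$-module is therefore determined by its character, because the traces of the central idempotents give the dimensions of its isotypic components. The character can be computed on $X_{\mathbb C}$, where it consists of the two functions

$$\beta(a,b)=\operatorname{Tr}(x\mapsto axb),\qquad \gamma(a,b)=\operatorname{Tr}(x\mapsto b^*x^*a)\qquad(a,b\in S_{\mathbb C}).$$

A linear function on $S_{\mathbb C}$ that vanishes on commutators is determined by its values at the $e_i$. This applies to $\beta$ in each variable, and $\beta(e_j,e_i)=m_X(i,j)$.

For $\gamma$, write $R_a$ for right multiplication by $a$, and put $\varphi(a)=\operatorname{Tr}(\sigma R_a)$. Then

$$\gamma(a,b)=\operatorname{Tr}(R_a\sigma R_b)=\operatorname{Tr}(\sigma R_bR_a)=\varphi(ab).$$

Conjugation by $\sigma$ turns $x\mapsto b^*x^*a$ into $x\mapsto a^*x^*b$, so $\varphi(ab)=\varphi(ba)$. Hence $\varphi$, and with it $\gamma$, is determined by the values $\varphi(e_i)=\gamma(e_i,e_i)=\nu_X(i)$. ∎

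### 4.2 The Quiver of a ∗-Algebra

**Definition 4.2.** The vertices of $Q(S,X)$ are the simple factors of $S_{\mathbb C}$. The transpose and the conjugation are induced by $*$ and $\iota$. Put $\epsilon_{\rm div}(i)=1,0,-1$ according as $i$ comes from a matrix algebra over $\mathbb R$, $\mathbb C$ or $\mathbb H$, and put $\epsilon_{\rm form}(i)=\nu_S(i)$. The arrows are given by

$$m(i,j)=m_X(i,j),\qquad m^\pm(i)=\tfrac12\bigl(m_X(i,i^\top)\pm g_i\,\nu_X(i)\bigr).$$

For a ∗-algebra $A$ with radical $N$, put $Q(A)=Q(A/N,\,N/N^2)$.

We check that this is a doubly-signed quiver. The space $e_i^*S_{\mathbb C}e_i$ is a line if $i^\top=i$ and is zero otherwise, so $\nu_S(i)$ is a sign exactly when $i^\top=i$. The numbers $m^\pm(i)$ are the dimensions of the eigenspaces of $*$ on $e_i^*X_{\mathbb C}e_i$ for the eigenvalues $\pm g_i$. Applying the commuting maps $*$ and $\iota$ gives rule (a) for the vertices and the invariance required in Lemma 2.2.

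For the parity condition, suppose that $i$ is real and $j$ is quaternionic; the opposite case follows by transposition. Let $e$ and $e'$ be primitive idempotents of the corresponding factors of $S$. Then $e$ remains primitive in $S_{\mathbb C}$, whereas $e'$ splits in two, so $\dim_{\mathbb R}e'Xe=2m(i,j)$. But $e'Xe$ is a vector space over $e'Se'\cong\mathbb H$, so $m(i,j)$ is even. Thus Lemma 2.2 applies.

**Lemma 4.3.**

1. *For every doubly-signed quiver $Q$ and all admissible signs, $Q(S_Q,M_Q)=Q$. Hence $Q(\mathbb RQ/I)=Q$ for every admissible ideal $I$.*
2. *If $f$ is a projection with $AfA=A$, then $Q(fAf)\cong Q(A)$, each simple factor corresponding to its corner.*

*Proof.* (1) The vertices, their involutions and $\epsilon_{\rm div}$ are correct by construction and Table 1. Take $e_i=E_{11}\in M_{d_i}(\mathbb C)$. Each arrow $i\to j$ contributes one dimension to $e_j(M_Q)_{\mathbb C}e_i$. An arrow or trivial path $w:i\to i^\top$ is fixed by the transpose, and it contributes to $e_i^*\Pi e_i$ the line spanned by $G_iE_{11}w$. By (2.1),

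$$(G_iE_{11}w)^*=\kappa(w)\,G_iE_{11}G_i^TG_i^{-1}w=\kappa(w)\,g_i\,G_iE_{11}w. \tag{4.1}$$

So the signs of the vertices and arrows are recovered. For admissible $I$, the radical of $\mathbb RQ/I$ is $\mathbb RQ_{\ge1}/I$ and its square is $\mathbb RQ_{\ge2}/I$, which gives the second statement.

(2) The radical of $fAf$ is $fNf$, and $fN^2f=fN(AfA)Nf=(fNf)^2$. The projection $f$ has a non-zero component in every simple factor of $(A/N)_{\mathbb C}$, so the $e_i$ can be chosen in its corner. Definition 4.2 then uses the same spaces and division algebras for $A$ and for $fAf$. ∎

**Remark 4.4.** By Lemmas 4.1 and 4.3(1), the ∗-bimodule $M_Q$, and hence $\mathbb RQ$, does not depend on the admissible signs, up to isomorphism. Also, $Q(A)$ is the quiver defined in [6]. There the signs of the arrows are measured against the map $X\mapsto G_iX^TG_i^{-1}$, and by (4.1) this map accounts for the factor $g_i$ in Definition 4.2.

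## 5 The Structure Theorem

We can now prove part (1) of Theorem A, together with its uniqueness statements.

**Theorem 5.1** (Structure theorem [6, Theorem 5.16]). *Let $A$ be a finite-dimensional real ∗-algebra with radical $N$.*

1. *There is a ∗-isomorphism $A\cong M_\eta(B)$ with $B=\mathbb RQ/I$, where $Q=Q(A)$, $I$ is admissible and $\eta$ is normalised. The ∗-algebra $B$ is basic, and $\mathbb RQ_{\ge r}\subseteq I$ whenever $N^r=0$.*
2. *Suppose also that $A\cong M_{\eta'}(B')$ with $B'=\mathbb RQ'/I'$, $I'$ admissible and $\eta'$ normalised. Then there is an isomorphism $Q'\cong Q$ that matches the sizes $n_c$ and the signatures $(p_c,q_c)$.*
3. *In that case $B'\cong B^t$ for some $t=\sum_c\tau_c1_c$, where $\tau_c=-1$ is possible only if $c$ is of signature type and $p_c=q_c$. Conversely, $M_\eta(B^t)\cong M_\eta(B)$ for every such $t$.*

*Proof.* *Step 1: the matrix units.* Write $1=\sum_kf_k$ with orthogonal minimal projections $f_k$, and sort them into classes $c$ of linked projections. Choose a representative $f_c$ of each class, and links $u_k$ from $f_{c(k)}$ to $f_k$, of signs $\eta_k$. Replacing $f_c$ by another member $f_l$ of its class, and each $u_k$ in the class by $u_ku_l^*$, multiplies the signs in the class by $\eta_l$. So we may assume that $p_c\ge q_c$.

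Put $f=\sum_cf_c$ and $B=fAf$, with $1_c=f_c$. We have

$$u_k^*u_l=\delta_{kl}\,\eta_kf_{c(k)},\qquad \sum_k\eta_ku_ku_k^*=1.$$

These identities show that $AfA=A$, and that

$$A\to M_\eta(B),\qquad a\mapsto(\eta_k\,u_k^*\,a\,u_l)_{k,l},$$

is a ∗-isomorphism, with inverse $(x_{kl})\mapsto\sum_{k,l}\eta_l\,u_kx_{kl}u_l^*$.

*Step 2: the scalars.* By (T), $f_cAf_c=K_c\oplus f_cNf_c$ for a semisimple ∗-subalgebra $K_c$ with unit $f_c$. Since $f_c$ is minimal, Lemma 3.1 identifies $K_c$ with an algebra of Table 1. If it is not of signature type, replace each $u_k$ of sign $-1$ in the class by $u_kz$, with $z\in K_c$ as in that lemma. Now $\eta$ is normalised.

For different classes $c$ and $c'$, Lemma 3.2 gives $f_cAf_{c'}\subseteq N$. Hence

$$B=S\oplus R,\qquad S=\prod_cK_c,\qquad R=fNf=\operatorname{rad}B.$$

The projections of $S$ are sums of the $f_c$, so $B$ is basic.

*Step 3: the arrows.* By Lemma 4.1, $R=W\oplus R^2$ for a ∗-sub-bimodule $W$ over $S$. Put $Q=Q(S,W)=Q(B)$, which is $Q(A)$ by Lemma 4.3(2). The identifications of Step 2 give $S=S_Q$. By Lemma 4.3(1), the ∗-bimodules $M_Q$ and $W$ have the same quiver, hence the same numbers $m$ and $\nu$. So they are isomorphic, by Lemma 4.1.

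The inclusion of $S$ and the isomorphism $M_Q\to W$ extend to a ∗-homomorphism from the tensor algebra $\mathbb RQ$ to $B$. It is surjective, because $R=W+R^2$ and $R$ is nilpotent. It maps $S_Q\oplus M_Q$ bijectively onto $S\oplus W$, and it maps $\mathbb RQ_{\ge r}$ into $R^r\subseteq N^r$. So its kernel $I$ lies in $\mathbb RQ_{\ge2}$, and contains $\mathbb RQ_{\ge r}$ whenever $N^r=0$. This proves (1).

*Step 4: the quiver and the sizes are invariants.* Take any decomposition $A=M_\eta(B)$ as in (2). In each block choose a position of sign $+1$, and let $f_c$ be the diagonal matrix unit there. For $f=\sum_cf_c$ we have $fAf=B$ and $AfA=A$. The matrices over $\operatorname{rad}B$ form the radical of $A$, so

$$A/N=\prod_cF_c,\qquad F_c=M_{\eta_c}(K_c),$$

where $\eta_c$ is the list of signs at $c$. The $F_c$ are the minimal non-zero ∗-stable ideals of $A/N$. By Lemma 4.3, $Q\cong Q(A)$, with the orbit $c$ corresponding to $F_c$.

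Doing the same for the second decomposition gives projections $f_c'$ and an isomorphism $Q'\cong Q$ under which $F_c'=F_c$. Corresponding orbits have the same type, so $\dim F_c=n_c^2\dim K_c$ gives $n_c'=n_c$.

*Step 5: the signatures and the twist.* The projections $f_c$ and $f_c'$ are minimal, by Lemma 3.1 and because $N$ contains no non-zero idempotent. The image of $f_c'$ generates $F_c$ as an ideal, and the image of $f_c$ is a non-zero element of $F_c$, so $f_cAf_c'\not\subseteq N$. Lemma 3.2 gives a link $v_c$ from $f_c'$ to $f_c$, of sign $\tau_c$.

If $c$ is not of signature type, both signatures are $(n_c,0)$. Replacing $v_c$ by $zv_c$ if necessary, we may take $\tau_c=1$.

If $c$ is of signature type, then $(A/N)f_c$ consists of the columns $x\in K_c^{n_c}$, and

$$\langle x,x\rangle=\operatorname{tr}(f_c)\sum_k\eta_k|x_k|^2,\qquad\operatorname{tr}(f_c)>0.$$

The number of positive squares of this form minus the number of negative ones is $(p_c-q_c)\dim K_c$. Right multiplication by $v_c$ is a bijection $(A/N)f_c\to(A/N)f_c'$, and

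$$\langle xv_c,xv_c\rangle=\operatorname{tr}(x^*x\,v_cv_c^*)=\tau_c\langle x,x\rangle.$$

Hence $p_c'-q_c'=\tau_c(p_c-q_c)$. Both differences are non-negative, so they are equal, and $\tau_c=1$ unless they vanish. With Step 4, this proves (2).

Put $v=\sum_cv_c$ and $t=\sum_c\tau_cf_c$. Then $v(v^*t)=f$ and $(v^*t)v=f'$, where $f'=\sum_cf_c'$. So $\psi(x)=vxv^*t$ is an algebra isomorphism from $f'Af'=B'$ onto $fAf=B$. It satisfies

$$t\,\psi(x)^*\,t=vx^*v^*t=\psi(x^*),$$

so $B'\cong B^t$. Conversely, $M_\eta(B^t)$ is the ∗-algebra $M_{\tilde\eta}(B)$ with $\tilde\eta_k=\tau_{c(k)}\eta_k$. If $\tau_c=-1$ only where $p_c=q_c$, then $\tilde\eta$ is obtained from $\eta$ by permuting positions within blocks. This proves (3). ∎

**Remark 5.2.** If $A$ is basic and $N^2=0$, then all $n_c=1$ and $A\cong\mathbb RQ/\mathbb RQ_{\ge2}$. With Lemma 4.3(1), this shows that basic real ∗-algebras with radical square zero are classified by their doubly-signed quivers. In [6, Theorem 5.11] this classification is proved first, and the structure theorem depends on it.

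## 6 Matrix Decompositions from Quivers

This section proves parts (2) and (3) of Theorem A, by the comparison of degrees used in [6, Chapter 6].

### 6.1 The Encoding Theorem

Let $I\subseteq\mathbb RQ_{\ge2}$ be a homogeneous ∗-stable ideal, let $\eta$ be any family of signs, and let $E=M_\eta(\mathbb RQ/I)$, with homogeneous parts $E_0,E_1,\dots$. For a vertex $i$ in the orbit $c$, put $\hat G_i=\operatorname{diag}(\eta_c)\otimes G_i$ and $\hat C_i=I_{n_c}\otimes C_i$.

An element of $(E_0)_{\mathbb C}$ is a family $(U_i)$ of square complex matrices. An element of $(E_1)_{\mathbb C}$ is a sum $\sum_\alpha W_\alpha\alpha$ with complex matrices $W_\alpha$. On both spaces, $*$ and $\iota$ are given by (2.1) with $\hat G$ and $\hat C$ in place of $G$ and $C$.

**Theorem 6.1** (Encoding theorem [6, Theorem 6.1]).

1. *Hermitian elements of $E_1$ that are unitarily similar in $E$ are similar by a unitary element of $E_0$, and conversely.*
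2. *The unitary group of $E_0$ is the product of the groups of Table 1, one for each orbit of vertices. At an orbit of signature type, the factor is $\mathrm O(p_c,q_c)$, $\mathrm U(p_c,q_c)$ or $\mathrm{Sp}(p_c,q_c)$.*
3. *The Hermitian part of $E_1$ is a direct sum over the orbits of arrows. The summand of $\alpha:i\to j$ consists of the matrices $W=W_\alpha$ that satisfy*

$$\begin{aligned}
W&=\epsilon_{\rm form}(\alpha)\,\hat G_iW^T\hat G_i^{-1}&&\text{if }\alpha^\top=\alpha,\\
W&=\hat C_j\overline W\hat C_i^{-1}&&\text{if }\bar\alpha=\alpha,\\
W&=\kappa_\alpha\mu_{\alpha^\top}(\hat C_i\hat G_i)\,\overline W{}^T(\hat C_i\hat G_i)^{-1}&&\text{if }\alpha^H=\alpha,
\end{aligned}$$

*and the group acts on it by $W\mapsto U_jWU_i^{-1}$.*

*Proof.* (1) Let $H'=UHU^*$ with $U$ unitary, and let $U_0$ be the part of $U$ of degree $0$. The equations $U^*U=UU^*=1$, taken in degree $0$, show that $U_0$ is unitary. The equation $H'=UHU^*$, taken in degree $1$, reads $H'=U_0HU_0^*$. The converse is immediate.

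(2) We have $E_0=\prod_cM_{\eta_c}(K_c)$. Away from the signature types, the element $z$ of Lemma 3.1 makes all signs positive, as in Step 2 above.

(3) The Hermitian elements of $E_1$ are the fixed points of $\Gamma$, acting on $(E_1)_{\mathbb C}$ through $*$ and $\iota$. This action permutes the summands as it permutes the arrows. A fixed point is therefore given by one term $W\alpha$ for each orbit, subject only to being fixed by the stabiliser of $\alpha$. By (2.1), these conditions are the three equations. The formula for the action follows from $U^*=U^{-1}$. ∎

The first equation says that $W$ is symmetric or skew-symmetric for a bilinear form. The second says that it is real or quaternionic, and the third that it is Hermitian or skew-Hermitian for a sesquilinear form. These are the classical matrix spaces of Theorem A(2).

### 6.2 A Catalogue of Decompositions

Take all $\eta_k=1$. By (2.1), a unitary element of $E_0$ satisfies

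$$U_{\bar i}=\hat C_i\overline{U_i}\hat C_i^{-1},\qquad U_{i^\top}=\hat G_iU_i^{-T}\hat G_i^{-1}.$$

Substituting these relations into Theorem 6.1(3) gives Table 2. For the loop at a vertex of type $(\mathbb C,\mathrm u)$ we take $\kappa=\mu=1$, as Remark 4.4 allows. For an arrow $i\to i^\top$ in the table we have $\hat G_i=I$, except at the quaternionic loop. So $P=U_{i^\top}$ satisfies $U_i^{-1}=P^T$, and the action is a congruence.

**Table 2.** The quivers of [6, Table 6.1], each with one orbit of arrows, of which one member is given.

| Vertex orbits | Arrow | Matrices $W$ | Action | Normal form |
|---|---|---|---|---|
| $(\mathbb R,+)$ | loop, sign $\pm1$ | real, $W^T=\pm W$ | $PWP^{-1}$, $P\in\mathrm O(n)$ | symmetric or skew spectral theorem |
| $(\mathbb C,\mathrm u)$ | loop | complex Hermitian | $PWP^{-1}$, $P\in\mathrm U(n)$ | spectral theorem |
| $(\mathbb H,-)$ | loop, sign $+1$ | quaternionic Hermitian | $PWP^{-1}$, $P\in\mathrm{Sp}(n)$ | spectral theorem |
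| two of one signature type | from one to the other | rectangular over $\mathbb R$, $\mathbb C$ or $\mathbb H$ | $P'WP^{-1}$, $P$ and $P'$ unitary | singular value decomposition |
| $(\mathbb C,\mathrm u)$ | $i\to\bar i$, sign $\pm1$ | complex, $W^T=\pm W$ | $PWP^T$, $P\in\mathrm U(n)$ | Takagi or Youla |
| $(\mathbb R,0)$ | $i\to i^\top$, sign $+1$ | real symmetric | $PWP^T$, $P\in\mathrm{GL}_n(\mathbb R)$ | law of inertia |
| $(\mathbb R,0)$ | loop | real square | $PWP^{-1}$, $P\in\mathrm{GL}_n(\mathbb R)$ | real Jordan form |

In each row, the action is the one whose orbits the named classical theorem describes [7, 18, 19]. This completes the proof of Theorem A.

## 7 Conclusion

We have proved Theorem A from two trace computations, together with Taft's theorem and the description of involutions by forms. Lemma 3.2 gives the matrix units and the uniqueness of the signatures and of the basic algebra up to a twist. Lemma 4.1 identifies the bimodule of arrows, and shows that the signs chosen in building $\mathbb RQ$ do not matter. The ten vertex types enter only through Table 1 and Lemma 3.1, and the arrows are merely counted.

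The isomorphism supplied by Lemma 4.1 is not explicit, whereas the adapted bases of [6] exhibit one. We have not considered Theorem B of [6], which is a separate statement about the behaviour of algorithms.
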